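# A Short Proof of the Greenbaum–Rodrigue Comparison Theorem for Preconditioners

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Choosing a preconditioner often means deciding how many entries of a matrix to keep. One hopes that a preconditioner which is closer to the matrix, entry by entry, will also be more effective. Comparison theorems describe when this hope is justified.

Let $A$ and $M$ be real symmetric positive definite matrices. Then $M^{-1}A$ is similar to $M^{-1/2}AM^{-1/2}$, so its eigenvalues are positive. The standard error bounds for the Chebyshev and conjugate gradient methods depend on

$$\kappa(M^{-1}A)=\frac{\lambda_{\max}(M^{-1}A)}{\lambda_{\min}(M^{-1}A)} .$$

The classical comparison theorem of Varga [6] concerns a different quantity, the spectral radius $\rho(I-M^{-1}A)$. Greenbaum and Rodrigue [3, Theorem 3] obtained a counterpart for $\kappa$. Suppose that $A^{-1}$ has positive entries, and that two symmetric positive definite preconditioners come from regular splittings, with $M_1$ entrywise closer to $A$ than $M_2$. They showed that if $\lambda_{\max}(M_2^{-1}A)\ge 1$, then

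$$\kappa(M_1^{-1}A)<2\,\kappa(M_2^{-1}A).$$

We take this to be the main theorem of [3], a paper otherwise devoted largely to computation. Its proof there, and in the textbook treatment [2, Section 10.4], rests on Varga's theorem and the Perron–Frobenius theorem. Section 2 gives a proof that needs neither and has weaker hypotheses. It consists of one comparison of traces and one application of the triangle inequality. Section 3 shows that the constant 2 cannot be lowered.

The computations in [3] rely on two other results, Theorems 1 and 2 of that paper, which reduce the minimization of $\kappa$ to that of a spectral radius. These are forms of the classical formula for the best Richardson parameter. For completeness we record a brief derivation, which is not used later and for which we claim no novelty.

Write $A=LL^T$, let $M\ne0$ be symmetric positive semidefinite, and let $p\le q$ be the extreme eigenvalues of $S=L^{-1}ML^{-T}$. Then $\kappa(M^{-1}A)=q/p$, read as $\infty$ when $M$ is singular. For every real $c$,

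$$q-p=q(1-cp)+p(cq-1)\le(p+q)\,\rho(I-cS),$$

with equality at $c=2/(p+q)$. Thus

$$\min_c\rho(I-cS)=f(\kappa(M^{-1}A)),\qquad f(t)=\frac{t-1}{t+1},\quad f(\infty)=1 .$$

For nonsingular $M$ the same calculation applies with $M^{-1}A$ in place of $S$ and gives the same minimum. The two minima therefore rank preconditioners identically, which is [3, Theorem 1]. Next, if two preconditioners satisfy $\rho(I-S_1)<\min_c\rho(I-cS_2)$, then their condition numbers satisfy $f(\kappa_1)\le\rho(I-S_1)<f(\kappa_2)$. Since $f$ is increasing, $\kappa_1<\kappa_2$, which is [3, Theorem 2].

## 2. Theoretical Results.

All matrices are real and $n$ by $n$. Inequalities between matrices or vectors are entrywise, and $|x|$ is the vector of absolute values of the components of $x$. We first state the earlier results, for comparison only.

**Definition.** A splitting $A=M-N$ is called *regular* when $M$ is invertible and both $M^{-1}$ and $N$ are nonnegative.

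**Theorem (Varga).** Suppose that $A^{-1}>0$ and that the splittings $A=M_i-N_i$, $i=1,2$, are regular, with $N_1\le N_2$, $N_1\neq0$ and $N_1\ne N_2$. Then

$$0<\rho(M_1^{-1}N_1)<\rho(M_2^{-1}N_2)<1 .$$

**Theorem (Greenbaum & Rodrigue).** Suppose, in addition, that $A$, $M_1$ and $M_2$ are symmetric positive definite and that $\lambda_{\max}(M_2^{-1}A)\ge1$. Then $\kappa(M_1^{-1}A)<2\,\kappa(M_2^{-1}A)$.

The usual route to the second theorem has several stages. Varga's theorem is obtained from the formula

$$\rho(M^{-1}N)=\frac{\rho(A^{-1}N)}{1+\rho(A^{-1}N)}$$

and from strict monotonicity of the Perron root, both of which are proved by Perron–Frobenius theory. That theory is then used again in [3], to identify $\rho(M_2^{-1}N_2)$ with $1-\lambda_{\min}(M_2^{-1}A)$.

Alefeld [1] proved a convergence theorem for splittings without Perron–Frobenius theory, and Seidman, Schneider and Arav [4] did the same for a comparison of spectral radii. Such a comparison still leaves the last identification to be made. The eigenvalues of $M_2^{-1}N_2$ may have either sign, and one must know at which end of the spectrum the spectral radius occurs.

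This question disappears if one compares the matrices $A^{-1}M_i$ instead. They have nonnegative entries because of the splitting, and they have positive eigenvalues because of definiteness.

**Theorem 1.** Let $A$, $M_1$ and $M_2$ be symmetric positive definite, and put $N_i=M_i-A$. Assume that

$$A^{-1}\ge0,\qquad M_1^{-1}\ge0,\qquad 0\le N_1\le N_2,\qquad \lambda_{\max}(M_2^{-1}A)\ge1 .$$

Then

$$\kappa(M_1^{-1}A)<2\,\kappa(M_2^{-1}A).$$

**Proof:** The matrices $C_i=A^{-1}M_i=I+A^{-1}N_i$ have positive eigenvalues and satisfy $0\le C_1\le C_2$. Set $\alpha_i=\lambda_{\max}(C_i^{-1})$ and $\beta_i=\lambda_{\max}(C_i)$, so that $\kappa(M_i^{-1}A)=\alpha_i\beta_i$. For every integer $k\ge1$ we have $C_1^k\le C_2^k$, and hence

$$\beta_1^k\le\operatorname{tr}(C_1^k)\le\operatorname{tr}(C_2^k)\le n\,\beta_2^k. \tag{2.1}$$

Taking $k$th roots and letting $k\to\infty$ gives $\beta_1\le\beta_2$.

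Now choose a real vector $x\ne0$ with $C_1^{-1}x=\alpha_1x$. The matrix $G=I-C_1^{-1}=M_1^{-1}N_1$ is nonnegative, so

$$(\alpha_1-1)\,|x|\le|Gx|\le G\,|x|=|x|-C_1^{-1}|x|. \tag{2.2}$$

Multiplying by $C_1\ge0$ and rearranging gives $|x|\le(2-\alpha_1)\,C_1|x|$. Since $x\neq0$ and $C_1|x|\ge0$, this forces $\alpha_1<2$. Finally, $\alpha_2\ge1$ by assumption, so

$$\alpha_1\beta_1<2\beta_2\le2\alpha_2\beta_2. \qquad\square$$

Theorem 1 contains the theorem of Greenbaum and Rodrigue, including its strict inequality. It also allows zeros in $A^{-1}$, places no sign condition on the entries of $M_2^{-1}$, and permits $N_1=0$ or $N_1=N_2$. Strictness comes from $\alpha_1<2$ alone, so no strict comparison of spectral radii is needed.

The individual devices are classical. Inequality (2.1) is the familiar monotonicity of the spectral radius on nonnegative matrices, in a case where traces make it immediate. Passing from an eigenvector to its absolute value is a standard step, used for example by Wielandt [7]. The bound $\alpha_1<2$ obtained from (2.2) is the part of Varga's convergence theorem for regular splittings that is needed here. The matrix $A^{-1}M$ also appears in convergence and comparison criteria for nonnegative splittings; see Song [5], and Woźnicki [8] for a survey of that subject. Our contribution is the observation that, in the positive definite case, working with this matrix gives the condition number bound directly, without any comparison of the iteration matrices $M_i^{-1}N_i$.

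## 3. Results for a 3 by 3 Model Problem.

The two estimates in the proof were made separately, so one might suspect that the constant could be improved. Diagonal preconditioners already rule this out.

**Theorem 2.** For every $c<2$ there are 3 by 3 matrices $A$, $M_1$ and $M_2$, with $M_1$ and $M_2$ diagonal, that satisfy all the hypotheses of the theorem of Greenbaum and Rodrigue and have

$$\kappa(M_1^{-1}A)>c\,\kappa(M_2^{-1}A).$$

**Proof:** Choose $a\in(0,1)$ with $1+a>c$, and put $\varepsilon=(1-a)/(1+a)$. For $\delta\ge0$ let

$$A=\begin{pmatrix}\varepsilon&-\delta&-\delta\\-\delta&1&-a\\-\delta&-a&1\end{pmatrix},\qquad M_1=I,\qquad M_2=\operatorname{diag}(1,\,1+a,\,1+a).$$

At $\delta=0$ the eigenvalues of $A$ are $\varepsilon<1-a<1+a$, and those of $M_2^{-1}A$ are $\varepsilon,\varepsilon,1$. The ratio $\kappa(M_1^{-1}A)/\kappa(M_2^{-1}A)$ is then $1+a$. By continuity we can fix $\delta>0$ so small that this ratio still exceeds $c$ and the eigenvalues of $A$ still lie in $(0,2)$.

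It remains to check the hypotheses. All three matrices are symmetric positive definite, and $M_i^{-1}\ge0$. The matrices $N_1=I-A$ and $N_2-N_1=\operatorname{diag}(0,a,a)$ are nonnegative and nonzero. Since $\rho(N_1)<1$,

$$A^{-1}=I+N_1+N_1^2+\cdots\ge I+N_1>0 .$$

Lastly, $v=(0,1,-1)^T$ satisfies $Av=M_2v$, so $\lambda_{\max}(M_2^{-1}A)\ge1$. $\square$

## 4. Conclusions.

Under the hypotheses of Theorem 1, the factor of two comes from two elementary facts. Moving the preconditioner entrywise closer to $A$ cannot decrease the smallest eigenvalue of the preconditioned matrix, and a regular splitting keeps the largest eigenvalue below 2. Both follow in a few lines from the nonnegativity of $A^{-1}M$, and the resulting constant is the best possible.
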